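# A Short Proof that Hebbian Sparse Coding Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Ge, Ma and Moitra showed that a variant of the Olshausen–Field rule learns an incoherent dictionary at a geometric rate from polynomially many samples. We give a short proof that uses one algebraic identity, Gershgorin's theorem and Markov's inequality. It first treats a rule with no feedback between neurons, which has no bias and needs no spectral hypothesis. Their original rule then follows as a perturbation. The same lemmas give convergence with no error floor, and convergence with batches of size $\widetilde O(mk)$.

## 1 Introduction

Olshausen and Field [1] found that asking for sparse representations of natural image patches produces filters resembling receptive fields in the visual cortex. Their method for *sparse coding* alternates between two steps. It computes a sparse code for each sample from the current dictionary, and it moves the dictionary by the product of the residual and the code. The underlying objective is non-convex.

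Arora, Ge, Ma and Moitra (AGMM) proved that a variant of this method converges from a rough initial estimate; see the talk [2] and the full paper [3]. After decoding, their proof computes the expected update and shows that it is correlated with the direction to the solution. It then invokes a theorem on approximate gradient descent. A further lemma keeps the spectral norm under control, and concentration arguments handle finite samples.

*How much of this is needed for convergence?*

The bias and the need for spectral control have a single source: each neuron's residual contains the reconstructions made by the other neurons. Without those terms, the expected update of each column is a step of Oja's rule [4], and its error obeys an exact identity that is visibly a contraction. This proves the theorem. Restoring the terms takes one more paragraph, because the same identity, read as a matrix equation, also controls the spectral norm.

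### 1.1 Prior Work

Arora, Ge and Moitra [5] and Agarwal et al. [6] analyzed alternating minimization from inverse-polynomial initial error. AGMM reached inverse-logarithmic initial error. Their correlation framework also underlies the textbook account [7], the autoencoder analysis of Nguyen, Wong and Hegde [8], and NOODL [9]. NOODL removes the error floor by iterative hard thresholding, with batches of size $\widetilde O(mk^2)$.

The decoding argument and the conditional expectation in Section 3 are AGMM's, and we prove them again in full. Their spectral lemma also uses a matrix expansion similar to the one in Section 2.

The closest other work is by Schnass [10]. She analyzes normalized averages of signed samples (ITKsM) and of least-squares residuals (ITKrM), comparing them with oracle averages. We borrow that comparison, and the two rules below that are not AGMM's are damped, unnormalized relatives of hers. Her analysis assumes sign- and permutation-invariant coefficients, and her radius of convergence depends on the spectral norm of the dictionary. More recently, Christie et al. [11] analyzed thresholded averaging from a random start, for orthonormal dictionaries and binary coefficients.

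The contribution here is the short common analysis.

### 1.2 The Generative Model and Results

Throughout, $n$ is sufficiently large and $L=\log n$. For a matrix $M$ with $m$ columns, $M_j$ is its $j$th column and $M_S$ is a column submatrix. We write $\|M\|$ for the spectral norm and $\|M\|_c=\max_j\|M_j\|$. Thus
$$\|M\|_c\le\|M\|\le\|M\|_F\le\sqrt m\,\|M\|_c .$$

**The model.** Samples are independent copies of $b=Ax$, where:

1. $A$ is $n\times m$ with $m\le\mathrm{poly}(n)$. Its columns are unit vectors, and $|\langle A_i,A_j\rangle|\le\mu/\sqrt n$ for $i\ne j$.
2. The support $S$ of $x$ has size at most $k\le\sqrt n/(\mu L)$. Also $\Pr[j\in S]=\Theta(k/m)$, and $\Pr[i,j\in S]=O(k^2/m^2)$ for $i\neq j$.
3. Given $S$, the entries of $x_S$ are pairwise independent, have mean zero, and have magnitude at least a constant $C>0$. The vector $x_S$ is subgaussian: $\Pr[\,|\langle v,x_S\rangle|>t\|v\|\mid S]\le2e^{-\Omega(t^2)}$ for all $v$ and $t>0$.

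This includes the uniform supports and independent values of [2], with the conditions on the values taken from [3]. The entries are uncorrelated and have bounded variance, so every matrix $M$ determined by $S$ satisfies
$$\mathbb E\big[\|Mx_S\|^2\mid S\big]=O(\|M\|_F^2).\tag{1}$$

**The update rules.** Let $W$ be the current estimate. Each step draws $p$ fresh samples. It decodes each one as $\hat x=\mathrm{threshold}(W^Tb)$, zeroing the entries of magnitude below $C/2$, and sets
$$W_j^+=W_j+\frac\eta p\sum_{\text{batch}}r_j\,\mathrm{sgn}(\hat x_j),\qquad
r_j=\begin{cases}b-W_j\hat x_j&\text{(private residual)},\\ b-W\hat x&\text{(shared residual)}.\end{cases}$$
The shared residual gives exactly AGMM's rule. Both rules are online, local and Hebbian: a weight changes by a residual coordinate times the sign of an output. A step takes time $O(mnp)$.

Take $\eta=\Theta(m/k)$ with a small enough constant. Since $\mathbb E|x_j|=\Theta(k/m)$, there is then a constant $\tau>0$ such that
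$$\gamma_j:=\eta\,\mathbb E|x_j|\in[2\tau,1/3]\quad\text{for all }j .$$

**Theorem 1.** *Let $\|W^0-A\|_c\le\delta\le1/L$ and $0<\varepsilon\le1/L$. Each of the following holds for all $s\le T$, except with probability $T\big(O(m^2k^2/(p\varepsilon^2))+p\,n^{-\omega(1)}\big)$.*

*(a) With the private residual,*
$$\|W^s-A\|_c\le(1-\tau)^s\delta+\varepsilon .$$

*(b) With the shared residual, if also $\|A\|,\|W^0-A\|\le K$ and $kK=O(\sqrt m/L)$, then*
$$\|W^s-A\|_c\le(1-\tau)^s\delta+\varepsilon+O(kK^2/m).$$

When $T$ and $1/\varepsilon$ are polynomial, a polynomial batch size makes the failure probability any desired inverse polynomial.

Part (a) is the theorem stated in [2]. The hypothesis $\|A\|\le\sqrt n\,\mathrm{polylog}(n)$ made there is needed only through its consequence $m\le n\|A\|^2\le\mathrm{poly}(n)$.

Part (b) proves the theorem for AGMM's own rule, under the hypotheses they use for it in [3]. These are $\|A\|=O(\sqrt{m/n})$ and $\|W^0-A\|\le2\|A\|$, in the usual range $\mu=\Omega(1)$. Taking $K=2\|A\|$ makes the last term $O(k/n)$. As in their theorem, the initial estimate is given; finding it is a separate problem.

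Sections 2 and 3 contain the whole proof of Theorem 1. Section 4 proves two refinements that correspond to the quantitative statements in [3].

**Theorem 2.** *Let $\|W^0-A\|_c\le1/L$, $k=o(m)$ and $T\le\mathrm{poly}(n)$. There is a choice of residuals for which, with a fixed polynomial batch size,*
$$\|W^s-A\|_c\le(1-\tau/2)^s\quad\text{for all }s\le T,$$
*except with any desired inverse-polynomial probability.*

**Theorem 3.** *In Theorem 1(b), let $K=O(1)$, $p\ge mkL^8$ and $p,T\le\mathrm{poly}(n)$. There is an event $G$ of probability $1-n^{-\omega(1)}$ such that, for all $j$ and $s\le T$,*
$$\mathbb E\big[\|W_j^s-A_j\|^2\,1_G\big]^{1/2}\le(1-\tau/2)^s\delta+O\big(k/m+\mu\sqrt{k/p}\big).$$
*The factor $\mu$ can be replaced by $1$ if every three distinct indices lie in $S$ with probability $O(k^3/m^3)$, as they do for uniform supports.*

For $m=\Theta(n)$, batches of size $\widetilde O(mk)$ therefore reach the error $O(\sqrt{k/n})$ of [3], in root mean square, if either the condition on triples holds or $\mu=\widetilde O(\sqrt k)$. An example in Section 4.2 shows that this rule needs some such condition.

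## 2 A Condition for Convergence

Write $\Delta=W-A$ and $\Delta^+=W^+-A$. Call $W$ *close* if $\|\Delta\|_c\le3/L$.

**Lemma 4 (Contraction).** *Suppose that $W$ is close and that, for every $j$,*
$$W_j^+=W_j+\gamma_j(I-W_jW_j^T)A_j+F_j.\tag{2}$$
*Then*
$$\|\Delta_j^+\|\le(1-\tau)\|\Delta_j\|+\|F_j\|,\qquad \|\Delta^+\|\le(1-\tau)\|\Delta\|+\|A\|\,\|\Delta\|_c+\|F\|.$$

*Proof.* Let $d_j=\langle A_j,\Delta_j\rangle$. Then $(I-W_jW_j^T)A_j=A_j-(1+d_j)(A_j+\Delta_j)$, so
$$\Delta_j^+=\alpha_j\Delta_j-\gamma_jd_jA_j+F_j,\qquad \alpha_j:=1-\gamma_j(1+d_j)\in[1/2,\,1-\tau].$$
For a single column, this reads $\Delta_j^+=(\alpha_jI-\gamma_jA_jA_j^T)\Delta_j+F_j$. The symmetric matrix here has eigenvalues $\alpha_j$ and $\alpha_j-\gamma_j$, both in $[0,1-\tau]$. This gives the first bound.

For all columns together, it reads $\Delta^+=\Delta\,\mathrm{diag}(\alpha_j)-A\,\mathrm{diag}(\gamma_jd_j)+F$. This gives the second. ∎

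## 3 Analysis of the Hebbian Rules

**Lemma 5 (Decoding).** *If $W$ is close, a fresh sample has $\mathrm{sgn}(\hat x)=\mathrm{sgn}(x)$ with probability $1-n^{-\omega(1)}$.*

*Proof.* Fix $S$. By Gershgorin's theorem, the eigenvalues of $A_S^TA_S$ are within $k\mu/\sqrt n\le1/L$ of $1$. For each $j$ we have $\langle W_j,b\rangle-x_j=\langle v,x\rangle$, where $v=A^T\Delta_j+(A^TA_j-e_j)$. Moreover,
$$\|v_S\|\le\|A_S\|\,\|\Delta_j\|+\mu\sqrt{k/n}=O(1/L).$$
By the subgaussian assumption, all $m$ differences have magnitude at most $C/3$, except with probability $2me^{-\Omega(L^2)}$. Thresholding at $C/2$ then recovers every sign. ∎

For a correctly decoded sample, the summand $r_j\,\mathrm{sgn}(\hat x_j)$ equals
$$Z_j:=(I-W_jW_j^T-H_j)\,b\,\mathrm{sgn}(x_j).$$
Here $H_j=0$ for the private residual, and $H_j=\sum_{i\in S\setminus\{j\}}W_iW_i^T$ for the shared one. We define $Z_j$ by this formula for *every* sample, so no expectation below is conditioned on correct decoding.

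**Lemma 6 (Form of a step).** *Fix $W$, and let the $H_j$ be any matrices determined by $W$ and $S$. The step $W_j^+=W_j+\frac\eta p\sum_{\text{batch}}Z_j$ has the form (2) with $F=N-B$, where the bias $B$ and the noise $N$ satisfy*
$$B_j=\eta\,\mathbb E\big[|x_j|H_j\big]A_j,\qquad \mathbb E\|N_j\|^2\le\frac{\eta^2}p\,\mathbb E\|Z_j\|^2 .$$

*Proof.* For $i\ne j$, pairwise independence and zero means give $\mathbb E[x_i\,\mathrm{sgn}(x_j)\mid S]=0$. Hence $\mathbb E[b\,\mathrm{sgn}(x_j)\mid S]=\mathbb E[|x_j|\mid S]\,A_j$, and
$$\eta\,\mathbb EZ_j=\gamma_j(I-W_jW_j^T)A_j-B_j .$$
Set $N_j=\frac\eta p\sum_{\text{batch}}(Z_j-\mathbb EZ_j)$. Its summands are independent and centered, so their second moments add. ∎

**Proof of Theorem 1.** We induct on $s$. Condition on the earlier batches, and suppose that $W=W^s$ is close.

For either rule and $j\in S$, the matrix $W_jW_j^T+H_j$ is positive semidefinite with trace at most $2k$. So $\|Z_j\|\le2k\|b\|$. At most $k$ of the $Z_j$ are nonzero, and $\mathbb E\|b\|^2=O(k)$ by (1). Lemma 6 therefore gives $\mathbb E\|N\|_F^2=O(m^2k^2/p)$. By Lemma 5 and Markov's inequality,
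$$\text{the whole batch is decoded correctly and }\|N\|\le\tau\varepsilon,\tag{3}$$
except with probability $O(m^2k^2/(p\varepsilon^2))+p\,n^{-\omega(1)}$. Assume (3) holds.

(a) Here $B=0$, so Lemma 4 gives $\|\Delta^+\|_c\le(1-\tau)\|\Delta\|_c+\tau\varepsilon$. This carries the claimed bound from $s$ to $s+1$, and in particular $W^+$ is close.

(b) Add $\|\Delta\|\le K$ to the induction hypothesis, so that $\|W\|\le2K$. Now $B_j=WD_jW^TA_j$, where $D_j$ is diagonal. Its $j$th entry is zero, and its other entries are $\eta\,\mathbb E[|x_j|1_{i\in S}]=O(k/m)$. Hence
$$\|B\|_c=O(kK^2/m)=O(1/L^2),\qquad\|B\|\le\sqrt m\,\|B\|_c=O(K/L).$$
Since $K\ge1$, Lemma 4 gives
$$\|\Delta^+\|_c\le(1-\tau)\|\Delta\|_c+\tau\varepsilon+O(kK^2/m),\qquad\|\Delta^+\|\le(1-\tau)K+O(K/L)\le K .$$
Both hypotheses pass to step $s+1$, and $W^+$ is again close.

A union bound over the $T$ steps completes the proof. ∎

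## 4 Further Results

### 4.1 Removing the Error Floor

With a fixed batch size, convergence all the way to $A$ requires the noise to shrink with the error. A least-squares residual, as in ITKrM [10], has this property. Let $P_S$ and $P_j$ be the orthogonal projections onto the spans of $W_S$ and $W_j$. For $j\in\hat S=\mathrm{supp}(\hat x)$, consider
$$r_j=b-W_j\hat x_j-(P_{\hat S}-P_j)b .\tag{4}$$
Lemma 6 applies with $H_j=P_S-P_j$.

**Proof of Theorem 2.** Use the private residual until the first step $s_0$ with $(1-\tau)^{s_0}\le1/m$, and use (4) afterwards. Theorem 1(a) with $\varepsilon=1/(2mL)$ bounds the error by $2(1-\tau)^s/L$ for $s\le s_0$. It remains to show that a step of (4) contracts the error by $1-\tau/2$ whenever $\|\Delta\|_c\le2/(mL)$.

In this range $\|\Delta\|=o(1)$. Gershgorin's theorem, applied to $A_S^TA_S$ and $A^TA$, then gives
$$\sigma_{\min}(W_S)\ge\tfrac12,\qquad\tfrac km\|W\|^2=O\big(\tfrac km+\tfrac{k\mu}{\sqrt n}\big)=o(1).$$

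*Bias.* Let $v=(I-P_j)A_j=-(I-P_j)\Delta_j$. For $j\in S$ we have $H_jA_j=P_Sv$ and $\|P_Sv\|\le2\|W_S^Tv\|$. Since $v\perp W_j$,
$$\mathbb E\big[\|W_S^Tv\|^2\mid j\in S\big]=O(k/m)\,\|W^Tv\|^2=o(1)\,\|\Delta_j\|^2 .$$
It follows that $\|B_j\|\le O(1)\,\mathbb E[\|P_Sv\|\mid j\in S]=o(1)\|\Delta_j\|$.

*Noise.* Since $(I-P_S)W_S=0$,
$$(I-W_jW_j^T-H_j)A_S=-(I-P_S)\Delta_S+(1-\|W_j\|^2)P_jA_S .$$
This matrix has Frobenius norm $O(\sqrt k\,\|\Delta\|_c)$. By (1) and Lemma 6, $\mathbb E\|N\|_F^2=O(m^2/p)\|\Delta\|_c^2$.

Thus, except with probability $O(m^2/p)+p\,n^{-\omega(1)}$, the batch is decoded correctly and $\|F\|_c\le\frac\tau2\|\Delta\|_c$. Apply Lemma 4 and a union bound over the steps. ∎

### 4.2 Sample Complexity

This subsection alone uses the matrix Bernstein inequality [12, Theorem 1.6], in the following form. Let $Y$ be a random $m\times m$ matrix with $\|Y\|\le R$ and $\|\mathbb EYY^T\|,\|\mathbb EY^TY\|\le V$. Then the mean $\bar Y$ of $p$ independent copies satisfies
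$$\Pr\big[\|\bar Y-\mathbb EY\|\ge t\big]\le2m\exp\Big(-\frac{pt^2}{2V+4Rt/3}\Big).$$

**Proof of Theorem 3.** Let $G_s$ be the event that (3) holds with $\varepsilon=1/L$ in each of the first $s$ steps, and let $G=G_T$. On $G_s$, the proof of Theorem 1(b) shows that $W=W^s$ is close, $\|W\|=O(1)$ and $\|B\|_c=O(k/m)$. Condition on a history in $G_s$.

*The event is likely.* Let $y$ equal $W^Tb$ on $S$ and zero elsewhere, so that $\|y\|=O(\|x\|)$. The matrix with columns $Z_j$ is
$$A\,x\,\mathrm{sgn}(x)^T-W\,y\,\mathrm{sgn}(x)^T .$$
For $u\in\{x,y\}$, put $Y=u\,\mathrm{sgn}(x)^T\,1_{\|x\|_\infty\le L}$. With probability $1-n^{-\omega(1)}$, the indicator equals $1$ throughout the batch. By Cauchy–Schwarz, inserting it changes the expectation by $n^{-\omega(1)}$.

The matrix $Y$ is supported on $S\times S$ and has norm at most $R=O(kL)$. So $YY^T$ and $Y^TY$ are both $\preceq R^2\,\mathrm{diag}(1_S)$, and we may take $V=O(R^2k/m)$. For $t=k/(mL^2)$, Bernstein's bound is $2me^{-\Omega(L^2)}$. Hence $\|N\|=O(\eta t)=O(1/L^2)$ with probability $1-n^{-\omega(1)}$. Together with Lemma 5, this gives $\Pr[G]=1-n^{-\omega(1)}$.

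*The error contracts.* We have
$$(I-W_SW_S^T)A_S=A_S(I-A_S^TA_S)-(\Delta_SA_S^T+W_S\Delta_S^T)A_S ,$$
which has Frobenius norm $O(\|I-A_S^TA_S\|_F+\|\Delta_S\|_F)$. Let $\kappa=\max_j\mathbb E[\|I-A_S^TA_S\|_F^2\mid j\in S]$. By (1) and Lemma 6,
$$\mathbb E\|N_j\|^2=O\Big(\frac m{kp}\Big)\Big(\|\Delta_j\|^2+\frac km\|\Delta\|_F^2+\kappa\Big).$$
Now average over histories, and put $a_s=\max_j\mathbb E[\|W_j^s-A_j\|^2\,1_{G_s}]^{1/2}$. Lemma 4 and the triangle inequality for root mean squares give
$$a_{s+1}\le\big(1-\tau+O(\sqrt{m/p})\big)\,a_s+O\big(k/m+\sqrt{m\kappa/(kp)}\big).$$
The coefficient of $a_s$ is at most $1-\tau/2$. Incoherence gives $\kappa\le k^2\mu^2/n$, and $m\le nK^2=O(n)$. Solving the recurrence proves the first claim.

Under the condition on triples, separate the pairs that contain $j$ from the rest. This gives
$$\kappa=O(k/m)\max_j\|A^TA_j\|^2+O(k^2/m^2)\|A^TA\|_F^2=O(k^2/m),$$
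which proves the second claim. ∎

**The factor $\mu$ is needed in general.** Take $k=3$, $m=n$ odd, and independent random signs as the nonzero values. Group the columns other than $A_1$ into pairs with inner product $\mu/\sqrt n=1/L^2$, and make all other inner products zero. With probability $1/m$, let $S$ consist of the index $1$ and a random one of these pairs. Otherwise let $S$ be a uniform triple. This satisfies the model.

Starting from $W^0=A$, decoding is always correct and $\mathbb EZ_1=0$. The residual has norm $\Theta(\mu/\sqrt n)$ whenever $S$ contains one of the pairs. So $\mathbb E\|Z_1\|^2=\Omega(\mu^2/(mn))$, and one step gives $\mathbb E\|W_1^1-A_1\|^2=\Omega(\mu^2/p)$.

## Conclusions

Once the signs are decoded, each rule considered here is Oja's contraction plus a bias and a noise term. The choice of residual affects only the size of those two terms. The argument relies on a close initial estimate and on fresh samples at every step. Is there a comparably short analysis without either?
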